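# Functional Additive Models Without Pairs: Gaussian Predictors and Polynomial Components

Claude

*Autonomous unpublished manuscript*

Functional additive models are fitted to predictor curves and responses recorded on the same subjects. We ask how much of such a model is determined by the distribution of the response alone, and give a complete answer for Gaussian predictors and polynomial components of bounded degree. The response may be scalar or functional, there may be infinitely many components, and the independent error may have any unknown law with a finite moment generating function. All components of degree three or more are determined up to their order and the signs of the scores. Quadratic components are determined up to a rotation of the scores, and linear components merge with the error. Now suppose the response is scalar, the errors are normal, the leading eigenvalues are simple, and there is a known finite number of components, each of degree at least three. Then $N$ unpaired observations yield squared prediction error $O_p(N^{-1})$ for almost every parameter, provided that the number of pairs tends to infinity, however slowly.

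KEY WORDS: Additive model; Functional data analysis; Identifiability; Principal component; Stokes phenomenon; Unlinked regression.

## 1. INTRODUCTION

The functional additive model (FAM) of Müller and Yao (2008) expresses a response as a sum of functions of the principal component scores of a predictor curve. Those authors took the scores to be independent, so that each component can be fitted by smoothing a single scatterplot. Later work has treated component selection and additional covariates (Zhu, Yao, and Zhang 2014; Wong, Li, and Zhu 2019). All these methods require paired data, which may be scarce when measurement destroys the specimen or when curves and outcomes come from separate studies.

Independence of the scores has a second consequence: the law of the response is a convolution with one factor per component. Can the factors be recovered? In the functional linear model with a Gaussian predictor they cannot, since normal factors merge into one normal law. We show that for polynomial components of bounded degree, rotations of the scores and the merging of linear terms with the error are the only obstacles. No genericity or separation condition is needed, and neither the number of components nor the degree bound has to be known. In a model with finitely many components of degree at least three, pairs then serve only to select a signed permutation.

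Regression without pairs has been studied for monotone functions (Rigollet and Weed 2019; Balabdaoui, Doss, and Durot 2021) and for linear models (Azadkia and Balabdaoui 2024). Balabdaoui, Slawski, and Steffani (2025) review identifiability in the linear case, where Gaussian predictors are the standard negative example. The closest classical result is due to Marcinkiewicz (1939). In our terms, it covers error-free models in which all components of both competing models are multiples of one function. It is also classical that the law of a Gaussian quadratic form determines its spectrum, and our treatment of quadratic components follows that argument.

For higher degrees, Grünbaum (1975) found cubic forms in two normal variables that have the same law but are not orthogonally equivalent. The positive results that we know need a response of high dimension. Chen, Li, Li, and Zhang (2022) recover randomly perturbed homogeneous polynomial maps that are quadratic, or of odd degree and low rank. Lachapelle et al. (2023) identify noise-free additive maps under a linear independence condition that no scalar response satisfies. Our result applies to a single noisy response built from infinitely many different polynomials.

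Sections 2 and 3 describe the model and its invariants. Fitting is the subject of Section 4, and the results are stated in Section 5. Examples and remarks follow in Sections 6 and 7. Assumptions are listed in the Appendix, and proofs are given in the Supplement.

## 2. FUNCTIONAL LINEAR AND ADDITIVE MODELS

Let $X=\mu_X+\sum_k\xi_k\phi_k$ be the Karhunen–Loève expansion of a Gaussian predictor with eigenvalues $\lambda_k>0$. The standardized scores $Z_k=\xi_k/\lambda_k^{1/2}$ are independent copies of a standard normal variable $Z$. The response takes values in a separable real Hilbert space $\mathcal H$, typically $\mathbb R$ or $L^2(\mathcal T)$ for an interval $\mathcal T$. The model is

$$Y=\mu+\sum_k f_k(Z_k)+\varepsilon,\qquad Ef_k(Z)=0,\qquad \sum_kE\|f_k(Z)\|^2<\infty, \tag{1}$$

where $\varepsilon$ is independent of $X$ and the $f_k$ are polynomials with coefficients in $\mathcal H$. For a functional response with eigenfunctions $\psi_m$ and scores $\zeta_m=\langle\psi_m,Y-\mu\rangle$, the function $f_{km}=\langle\psi_m,f_k\rangle$ gives the effect of $Z_k$ on $\zeta_m$.

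The linear model is the case $f_k(x)=b_kx$. Take two scalar components with $b_1^2+b_2^2=1$ and $N(0,\sigma^2)$ errors. Neither marginal law depends on $b$, and for $n$ pairs the Kullback–Leibler divergence between $b$ and $b'$ is $n|b-b'|^2/(2\sigma^2)$. By the two-point bound, the minimax squared prediction error is at least of order $1/n$, even if both marginal laws are known.

## 3. INVARIANTS OF THE RESPONSE DISTRIBUTION

Write $\check p(x)=p(-x)$, and write $p\sim q$ if $q\in\{p,\check p\}$. The law of $Y$ is unchanged when scores are permuted or change sign. It is also unchanged by a rotation of scores whose components are quadratic with a common leading coefficient. This suggests three invariants of model (1):

- **(I1)** for each polynomial $p$ of degree at least three, the number of $k$ with $f_k\sim p$;
- **(I2)** for each $a\in\mathcal H\setminus\{0\}$, the number of components of the form $a(x^2-1)+b_kx$, and the sum of $b_k\otimes b_k$ over these components;
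- **(I3)** the law of $\mu+\varepsilon+\sum_{k:\deg f_k\le1}f_k(Z_k)$.

The counts are finite because $E\|f_k(Z)\|^2\to0$. Theorem 1 shows that these invariants are exactly the information contained in the law of $Y$.

## 4. FITTING WITH FEW PAIRS

Consider a scalar response with $K$ components of degree at most $d$ and $N(0,\sigma^2)$ errors. Collect $\mu$, $\sigma^2$, and the nonconstant coefficients of the components in a vector $\theta\in\Theta$. Write $g_\theta(X)=E_\theta(Y\mid X)$. The data are $N$ curves and $N$ responses without links, together with $n$ pairs $(X_i,Y_i)$.

The moments $E_\theta Y^r$ are polynomials in $\theta$. Apply Hilbert's basis theorem to the ideal generated by the differences $E_\theta Y^r-E_{\theta'}Y^r$. This gives an $r_0=r_0(K,d)$ such that $\Psi(\theta)=(E_\theta Y^r)_{r\le r_0}$ determines all moments, a device due to Belkin and Sinha (2010). The fit has three steps.

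1. Choose $\hat\theta\in\Theta$ to minimize the distance between $\Psi(\theta)$ and the sample moments of the $N$ responses.
2. Estimate $\mu_X$, $\lambda_k$, and $\phi_k$ by their sample versions from the $N$ curves. Let $\mathcal W$ be the group of $2^KK!$ permutations and reflections of the components. For $w\in\mathcal W$, let $\hat g_w$ be $g_{w\hat\theta}$ evaluated at the estimated scores.
3. Let $\hat g$ be a candidate $\hat g_w$ that maximizes $\sum_{i=1}^n\exp[-\{Y_i-\hat g_w(X_i)\}^2]$.

## 5. THEORETICAL RESULTS

The two models in the first theorem may have different degree bounds, numbers of components, and error laws.

**Theorem 1.** Let $Y$ and $Y^*$ follow two models (1) that satisfy (A1)–(A3). The following statements are equivalent:

(a) $Y$ and $Y^*$ have the same law.

(b) For each $v\in\mathcal H$, the variables $\langle v,Y\rangle$ and $\langle v,Y^*\rangle$ have the same moments.

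(c) The two models have the same invariants (I1)–(I3).

Even the equivalence of (a) and (b) is not automatic, since the law of $Z^3$ is not determined by its moments (Berg 1988).

If a functional response is to serve as the predictor in a further FAM, as with successive stages of development, one would like its own scores to be independent. The following nonlinear counterpart of the Darmois–Skitovich theorem shows that this is restrictive.

**Corollary 1.** Under (A1)–(A3), suppose that two response scores $\zeta_l$ and $\zeta_m$ are independent. If $\deg f_{kl}\ge2$, then $f_{km}=0$.

Cross-sectional data, with one noisy measurement of each response curve, can also suffice for identification.

**Corollary 2.** Let two models with functional responses satisfy (A1) and (A2), with coefficients that are real analytic on $\mathcal T$. Suppose that for all $t$ in a set of positive Lebesgue measure, $Y(t)$ and $Y^*(t)$ have the same law and their scalar errors, which may include measurement error, satisfy (A3). Then the models have the same invariant (I1).

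In the next result, $\|\cdot\|$ is the $L^2$ norm under the law of $X$.

**Theorem 2.** Under (A1), (B1), and (B2), there are constants $\tau\in(0,1]$ and $c>0$, depending on $\theta$, with the following property. For each $\epsilon>0$ there are $C$ and $N_0$ such that

$$P\big(\|\hat g-g_\theta\|^2>CN^{-\tau}\big)\le\epsilon+2^KK!\,e^{-cn},\qquad N\ge N_0,\ n\ge1. \tag{2}$$

One can take $\tau=1$ for all $\theta$ outside the zero set of a nonzero polynomial.

Thus $\|\hat g-g_\theta\|^2=O_p(N^{-1})$ for almost every $\theta$ whenever $n\to\infty$, in contrast with the $1/n$ barrier of Section 2. Pairs here have the exponential value that Castelli and Cover (1995) found for labels in mixture classification.

## 6. EXAMPLES

The nonlinear components $\xi_k^2-\lambda_k$ in the simulations of Müller and Yao (2008) have $a=\lambda_k$ and $b_k=0$ in (I2). For normal scores they are therefore identified up to order. A rotation becomes visible when linear terms are present: $Z_1^2+Z_2^2+5Z_1$ has the same law as $Z_1^2+Z_2^2+3Z_1+4Z_2$.

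Additivity is needed for both models. In polar coordinates $(r,\vartheta)$,

$$Z_1^4+Z_2^4=\tfrac14r^4(3+\cos4\vartheta),\qquad (Z_1^2+Z_2^2)(Z_1^2+\tfrac12Z_2^2)=\tfrac14r^4(3+\cos2\vartheta),$$

so these two variables have the same law.

Some restriction on the components is needed as well, because every scalar law is that of a single monotone function of $Z$. Finally, if (A3) were relaxed to allow exponential tails, a component $Z_k^2-1$ could be moved into the error.

## 7. CONCLUDING REMARKS

With a Gaussian predictor, nonlinearity is what makes unpaired responses informative about the individual components. We have not treated non-Gaussian scores or unbounded degrees. Theorem 2 is pointwise in $\theta$, and its proof gives neither an explicit $r_0$ nor an efficient algorithm for step 1.

## APPENDIX: ASSUMPTIONS

**(A1)** $X$ is a square-integrable Gaussian process.

**(A2)** The $f_k$ are polynomials that satisfy the constraints in (1), and $\sup_k\deg f_k<\infty$.

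**(A3)** The error is independent of $X$, with $E\langle v,\varepsilon\rangle=0$ and $E\exp\langle v,\varepsilon\rangle<\infty$ for all $v\in\mathcal H$.

**(B1)** The response is scalar and $\varepsilon\sim N(0,\sigma^2)$. For known $K$ and $d$, one has $3\le\deg f_k\le d$ for $k\le K$, and $f_k=0$ for $k>K$. The parameter lies in a known compact box $\Theta$ on which $\sigma^2\ge0$.

**(B2)** The curves are fully observed, and the $K$ leading eigenvalues are simple. Each of the three samples is iid, and the pairs are independent of the unlinked data.

# Supplement

## 1. NOTATIONS AND AUXILIARY RESULTS

The moment series of a component of degree at least three diverges. It has two natural sums, whose exponentially small difference carries information about the component. We isolate the largest of these differences in an infinite product and then take differences repeatedly, an idea borrowed from the alien derivations of Écalle (1981). One kind of tie calls for differential Galois theory, which Katz (1990) developed extensively for exponential integrals.

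Fix $d\ge3$ and put

$$\alpha=d/2-1,\qquad A=1/2-1/d,\qquad \eta=\pi/(8d).$$

Let $\varphi$ be the standard normal density, and let $C$ denote generic constants. For a variable $W$ with all moments, define the formal series $\widetilde M_W(s)=\sum_rEW^rs^r/r!$. These series multiply over independent sums. Write $\widetilde M_p$ when $W=p(Z)$. Let $\mathcal G_B$ be the set of series $1+\sum_{r\ge1}c_rs^r$ with $c_r=O\{B^r(r!)^\alpha\}$.

Define the sectors $\Sigma^\pm=\{u:|\arg u\mp2\eta|<\pi/4+\eta\}$, both of which contain the positive axis. Let $\mathcal A^\pm$ consist of the functions $F$, holomorphic for small $u\in\Sigma^\pm$, that have a series $\widetilde F=\sum_jc_ju^j$ with

$$\Big|F(u)-\sum_{j<r}c_ju^j\Big|\le C^{r+1}\Gamma(1+r/2)|u|^r,\qquad r\ge0. \tag{3}$$

We use three standard facts.

**(F1)** (Balser 2000, chaps. 4–6.) The set $\mathcal A^\pm$ is an algebra, it contains $1/F$ if $\widetilde F(0)\ne0$, and $F\mapsto\widetilde F$ is a homomorphism. The series $\mathcal B(z)=\sum_jc_jz^j/\Gamma(1+j/2)$ converges near zero and continues analytically along $\arg z=\pm2\eta$, where $|\mathcal B(z)|\le Ce^{C|z|^2}$. For small $u>0$,

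$$F(u)=u^{-2}\int_0^{\infty e^{\pm2i\eta}}\mathcal B(z)e^{-z^2/u^2}\,2z\,dz. \tag{4}$$

In particular, $\widetilde F=0$ implies $F=0$.

**(F2)** (van der Put and Singer 2003, chap. 1.) Let $\mathbb L$ be the field generated over $\mathbb C(s)$ by the entries of a fundamental matrix of a linear differential system with rational coefficients. Let $\mathfrak g$ be the set of $\mathbb C(s)$-linear derivations of $\mathbb L$ that commute with $d/ds$; this is the Lie algebra of the Galois group. An element of $\mathbb L$ annihilated by $\mathfrak g$ is algebraic over $\mathbb C(s)$.

**(F3)** If $g_1,\dots,g_r$ are algebraic functions with nonconstant differences, then the $e^{g_j}$ are linearly independent over the algebraic functions. Indeed, normalize a shortest relation $\sum c_je^{g_j}=0$ so that $c_1=1$ and $g_1=0$. Differentiation shortens it, which forces $dc_2/c_2=-dg_2$. On a compact Riemann surface, the left side has only simple poles, whereas the right side has a multiple pole.

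**Lemma 1.** For each $B>0$, $\mathcal G_B$ is a group under multiplication. If $W$ is an $L^2$ limit of polynomials of degree at most $d$ in the scores, then $\widetilde M_W\in\mathcal G_B$ for $B\ge e^{d/2}\|W\|_2$. If the degrees are at most $d-1$, or if $W$ is any variable with a finite moment generating function, then $\widetilde M_W\in\mathcal G_B$ for all $B>0$.

For a real polynomial $p(x)=\sum_{j=0}^da_jx^j$ of degree $d$ and $u\in\Sigma^\pm$, define

$$H_p^\pm(u)=\int_0^{\infty e^{i\beta}}\exp\{u^{d-2}p(x)\}\varphi(x)\,dx,\qquad M_p^\pm=H_p^\pm+H_{\check p}^\pm .$$

Here $\beta$ is any angle with

$$|\beta|<\pi/4,\qquad |(d-2)\arg u+d\beta-\vartheta|<\pi/2, \tag{5}$$

where $\vartheta=\pm\pi$ if $a_d>0$, and $\vartheta=0$ if $a_d<0$. For $u>0$, put $D_p=H_p^+-H_p^-$.

**Lemma 2.** The functions $M_p^\pm$ are well defined, belong to $\mathcal A^\pm$, and have the series $\widetilde M_p(u^{d-2})$. Moreover:

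(a) If $a_d<1/d$, then $D_p(u)=O(e^{-A'/u^2})$ as $u\downarrow0$, for some $A'>A$.

(b) If $a_d=1/d$, then $D_p(u)=\exp(-A/u^2+a_{d-1}/u)\rho_p(u)$ with $\rho_p\in\mathcal A^+\cap\mathcal A^-$. The value $\widetilde\rho_p(0)$ is nonzero and depends only on $a_{d-1}$ and $a_{d-2}$.

(c) If $p\ne q$ share the coefficients $a_d=1/d$ and $a_{d-1}$, then $\widetilde\rho_p\not\equiv\widetilde\rho_q\pmod{u^{d-1}}$.

**Lemma 3.** Let $d$ be even, and let $p$ and $q$ have degree $d$, leading coefficient $1/d$, and $Ep(Z)=Eq(Z)=0$. If $p\ne\check p$ and $M_p^+/M_q^+=M_p^-/M_q^-$ for small $u>0$, then $p\sim q$.

## 2. PROOFS

*Proof of Lemma 1.* Since $\binom rj\ge2^j$ for $j\le r/2$, dominated convergence gives $\epsilon_r=\sum_{j=1}^{r-1}\binom rj^{-\alpha}\to0$. Closure under products follows.

The coefficients of the inverse series satisfy $c_r'=-c_r-\sum_{j=1}^{r-1}c_jc'_{r-j}$. Hence $t_r=|c_r'|/\{B^r(r!)^\alpha\}$ obeys $t_r\le C+C\epsilon_r\max_{j<r}t_j$, and so is bounded.

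Hypercontractivity (Janson 1997, chap. 5) gives $\|W\|_r\le r^{d/2}\|W\|_2$. Therefore $|EW^r|/r!\le(e^{d/2}\|W\|_2)^r(r!)^\alpha$. In the other two cases the coefficients are $O\{C^r(r!)^{\alpha-1/2}\}$. ∎

*Proof of Lemma 2.* Conditions (5) can be met when $|(d-2)\arg u-\vartheta|<\pi+(d-2)\pi/4$, which holds on the closure of $\Sigma^\pm$. The admissible angles form an interval, and by Cauchy's theorem the integral does not depend on the choice. By compactness, finitely many angles suffice, with uniform margins in (5).

On these rays $\mathrm{Re}\{u^{d-2}p(x)\}\le C$ for $|u|\le1$. Expanding the exponential to $r$ terms thus leaves an error of at most

$$\frac{C|u|^{(d-2)r}}{r!}\int|p(x)|^r|\varphi(x)|\,|dx|\le C^{r+1}(r!)^\alpha|u|^{(d-2)r}.$$

In each term of the expansion, the ray can be rotated to the positive axis. Stirling's formula now gives (3) with the stated series.

*Part (b).* Put $b=a_{d-1}$ and

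$$S(y)=y^2/2-y^d/d,\qquad Q(y,u)=\sum_{j\le d-2}a_jy^ju^{d-2-j}.$$

For $u>0$, rotate the two rays to the angles $\pm\pi/d$ and substitute $x=y/u$. This gives

$$D_p(u)=\frac1{u\sqrt{2\pi}}\int\exp\{-S(y)/u^2+by^{d-1}/u+Q(y,u)\}\,dy,$$

along a path from $\infty e^{-i\pi/d}$ to $\infty e^{i\pi/d}$. We take the path $y=re^{i\beta}$ with

$$r^{d-2}=\frac{d\sin2\beta}{2\sin d\beta},\qquad |\beta|<\pi/d .$$

On this path $S$ is real and tends to $+\infty$ at both ends. The only critical point on it is $y=1$, where $S(1)=A$ and $S''(1)=2-d$. The path therefore has an analytic parametrization $y(z)$, $z\in\mathbb R$, with

$$S\{y(z)\}=A+z^2/2,\qquad y(0)=1,\qquad y'(0)=i(d-2)^{-1/2}.$$

All critical values of $S$ have modulus at most $A$. Hence $y(z)$ extends analytically to $\Omega=\{|z|\le\epsilon\}\cup\{|\arg(\pm z)|\le4\eta\}$ for some $\epsilon\in(0,1)$. On this set, $|y(z)|\le C(1+|z|)^{2/d}$ and $|y'(z)|\le C$. Setting $z=ut$ gives the factorization in (b), with

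$$\rho_p(u)=\int G_p(u,t)\varphi(t)\,dt,\qquad G_p(u,t)=y'(ut)\exp\Big[b\,\frac{y(ut)^{d-1}-1}{u}+Q\{y(ut),u\}\Big].$$

For $|u|\le1$ and $ut\in\Omega$, we have $|G_p(u,t)|\le G^*(t):=C\exp\{C(1+|t|)^{2-2/d}\}$.

To continue $\rho_p$ to $|\arg u|<\pi/4+3\eta$, integrate over $t\in e^{i\beta}\mathbb R$, where $|\beta|\le\pi/4-\eta$ and $|\arg u+\beta|<4\eta$. On these lines $|\varphi(t)|\le\exp\{-\sin(2\eta)|t|^2/2\}$.

For fixed $t$, the function $G_p(\cdot,t)$ is holomorphic on $|u|\le r_t=\epsilon/(1+|t|)$. Apply Cauchy's estimates, separately for $|u|\le r_t/2$ and $|u|>r_t/2$. They show that its Taylor remainder after $r$ terms is at most $(r+2)G^*(t)(2|u|/r_t)^r$. Since

$$\int(1+|t|)^rG^*(t)|\varphi(t)|\,|dt|\le C^{r+1}\Gamma(1+r/2),$$

the bound (3) follows. Each Taylor coefficient is a polynomial in $t$ times the exponential of a linear function, so its integral does not depend on $\beta$. Finally,

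$$\widetilde\rho_p(0)=y'(0)\,e^{a_{d-2}}\,E\exp\{b(d-1)y'(0)Z\}\ne0 .$$

*Part (a).* If $a_d<0$, the two rays can be taken equal, so $D_p=0$. If $0<a_d<1/d$, then $D_p(u)=D_{p/(da_d)}\{(da_d)^{1/(d-2)}u\}$, and (b) applies.

*Part (c).* Let $l\le d-2$ be the largest index at which the coefficients differ, and let $\Delta\ne0$ be the difference. If $l=d-2$, then $\widetilde\rho_p(0)/\widetilde\rho_q(0)=e^\Delta\ne1$. Otherwise, as a series in $u$,

$$G_p/G_q=1+\Delta u^{d-2-l}+O(u^{d-1-l}).$$

Thus $\widetilde\rho_p-\widetilde\rho_q$ has the nonzero leading term $\Delta\widetilde\rho_q(0)u^{d-2-l}$. ∎

*Proof of Lemma 3.* Write $d=2m$ and $s=u^{d-2}$.

*Step 1: A differential system.* On the Riemann surface of $\log s$, define

$$I_j^{(l)}(s)=\int_0^{\infty e^{i\beta_j}}x^le^{sp(x)}\varphi(x)\,dx,\qquad \beta_j=\frac{(2j+1)\pi-\arg s}{d},\quad j\in\mathbb Z/d\mathbb Z .$$

These functions are holomorphic, because the ray can be held fixed locally. Let $V=\{\gamma\in\mathbb C^d:\sum_j\gamma_j=0\}$. For $\gamma\in V$, put $\mathbf I_p(\gamma)=(\sum_j\gamma_jI_j^{(l)})_{l=0}^{d-2}$, and denote its first entry by $[\gamma]_p$.

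For any polynomial $P$, integration by parts shows that $\{P'+(sp'-x)P\}e^{sp}\varphi$ integrates to zero over the combination of rays given by $\gamma$. Since $sp'-x$ has degree $d-1$ and leading coefficient $s$, every power of $x$ reduces to powers at most $d-2$, with coefficients in $\mathbb C[s,1/s]$. So $\mathbf I_p(\gamma)$ solves a rational linear differential system of size $d-1$ that does not depend on $\gamma$.

Suppose that $\mathbf I_p(\gamma)=0$. Then $\sum_j\gamma_jI_j^{(l)}(1)=0$ for all $l\ge0$. Multiply the integrands by the Taylor series of $\exp\{x^d/d-p(x)+x^2/2\}$. This exponent has degree less than $d$, so termwise integration is allowed. Hence all moments of $e^{x^d/d}$ over $\gamma$ vanish. This means that $\sum_j\gamma_je^{2\pi ij(l+1)/d}=0$ for all $l$, and so $\gamma=0$. Thus $\mathbf I_p$ is an isomorphism of $V$ onto the solution space.

The same holds for $q$. Let $\mathbb L$ and $\mathfrak g$ be as in (F2) for the direct sum of the two systems.

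*Step 2: Monodromy.* Increasing $\arg s$ by $2\pi$ sends $I_j^{(l)}$ to $I_{j-1}^{(l)}$. It defines an automorphism $T$ of $\mathbb L$ that fixes $\mathbb C(s)$ and commutes with $d/ds$. The involution $\iota=T^m$ acts as $\pm1$ on the solutions belonging to

$$V_\pm=\{\gamma\in V:\gamma_{j+m}=\pm\gamma_j\text{ for all }j\},\qquad \dim V_-=m,\quad\dim V_+=m-1 .$$

At $\arg s=0$ we have $M_p^+=I_0^{(0)}-I_m^{(0)}$ and $M_p^-=TM_p^+$. The hypothesis therefore says that $h=M_p^+/M_q^+$ satisfies $Th=h$, so $h$ is meromorphic on $\mathbb C\setminus\{0\}$. Applying powers of $T$ to $M_p^+=hM_q^+$ gives

$$[\gamma]_p=h\,[\gamma]_q,\qquad\gamma\in V_- . \tag{6}$$

*Step 3: Neither side of (6) vanishes identically if $\gamma\ne0$.* For large $R$, the polynomial $p$ has inverse branches $x_j(y)=e^{2\pi ij/d}(dy)^{1/d}\{1+o(1)\}$ on $y\ge R$. Put $U_j=\varphi(x_j)x_j'$. At $\arg s=\pi$, deform the $j$th ray into the segment $[0,x_j(R)]$ followed by the curve $x_j$. Then

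$$[\gamma]_p=E_\gamma(s)+\int_R^\infty e^{sy}\sum_j\gamma_jU_j(y)\,dy,$$

where $E_\gamma$ is entire of exponential type.

Suppose that $[\gamma]_p=0$. Then the square-integrable function $e^{-y}\sum_j\gamma_jU_j(y)1_{\{y>R\}}$ has an entire Fourier transform of exponential type. By the Paley–Wiener theorem it has compact support, so $\sum_j\gamma_jU_j=0$ by analyticity.

The difference $x_i^2-x_j^2$ is unbounded unless $i\equiv j\pmod m$. Hence (F3) gives $\gamma_j(U_j-U_{j+m})=0$ for each $j$. Now $U_j-U_{j+m}$ is an analytic continuation of $U_0-U_m$, which is the positive density of $p(Z)$ on $y>R$. Therefore $\gamma=0$.

*Step 4: $h'/h$ is rational.* Each $\delta\in\mathfrak g$ preserves the solution spaces. So $\delta\mathbf I_p(\gamma)=\mathbf I_p(\delta_p\gamma)$ and $\delta\mathbf I_q(\gamma)=\mathbf I_q(\delta_q\gamma)$ for linear maps $\delta_p,\delta_q$ of $V$. We claim that $\delta h/h\in\mathbb C$. Since $\iota\delta\iota\in\mathfrak g$, it suffices to treat the two cases $\iota\delta=\pm\delta\iota$.

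If $\iota\delta=\delta\iota$, then both maps preserve $V_-$. Applying $\delta$ to (6) gives

$$[(\delta_p-\delta_q)\gamma]_q=(\delta h/h)[\gamma]_q,\qquad\gamma\in V_- .$$

Taking for $\gamma$ an eigenvector of $\delta_p-\delta_q$ in $V_-$ proves the claim.

If $\iota\delta=-\delta\iota$, then both maps send $V_-$ into the smaller space $V_+$. Choose a nonzero $\gamma\in V_-$ with $\delta_q\gamma=0$. In the power series ring $\mathbb L[[t]]$,

$$e^{t\delta}h=[e^{t\delta_p}\gamma]_p/[\gamma]_q .$$

This is a finite sum $\sum_cP_c(t)e^{ct}$ with $c\in\mathbb C$ and $P_c\in\mathbb L[t]$, and such representations are unique. Exchanging $p$ and $q$ shows that $e^{t\delta}(1/h)$ has the same form. The product of the two sums is 1. Order $\mathbb C$ lexicographically and compare the largest and smallest exponents, and then the degrees in $t$. It follows that $e^{t\delta}h=he^{ct}$ for a single $c$, which proves the claim.

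Consequently $\delta(h'/h)=(\delta h/h)'=0$ for all $\delta\in\mathfrak g$. By (F2), $h'/h$ is algebraic. It is also single valued, and hence rational.

*Step 5: Conclusion.* At $\arg s=\pi$ we have $M_p^+=Ee^{sp(Z)}$, whose logarithmic derivative lies between $\min p$ and $0$. The same applies to $q$. So $h'/h$ is real and bounded on the negative axis, and has no pole at $0$ or $\infty$. Its other poles are simple with integer residues. Therefore there are a real $c$ and nonzero polynomials $P_1,P_2$ with

$$P_1(s)\,Ee^{sp(Z)}=P_2(s)\,Ee^{s\{q(Z)+c\}},\qquad s<0 .$$

By uniqueness of Laplace transforms, $P_1(-d/dy)$ applied to the density of $p(Z)$ equals, as a distribution, $P_2(-d/dy)$ applied to the density of $q(Z)+c$.

For large $y$ this is a relation among four terms. Each is an algebraic function times $e^{-x(y)^2/2}$, where $x(y)$ is the positive inverse of one of $p$, $\check p$, $q+c$, $\check q+c$. The first term, $P_1(-d/dy)U_0$, is nonzero: $U_0$ tends to zero more slowly than any exponential, so it is not an exponential polynomial.

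By (F3), $x_0(y)^2=x(y)^2+\kappa$ for a constant $\kappa$ and the inverse $x(y)$ of one of the other three polynomials, say $p^*$. That is, $p(\sqrt{x^2+\kappa})=p^*(x)$ for large $x$. Since $p$ has a nonzero odd part, $\sqrt{x^2+\kappa}$ is a rational function. Hence $\kappa=0$ and $p=p^*$. The case $p^*=\check p$ is excluded, and centering gives $c=0$. Thus $p\sim q$. ∎

*Proof of Theorem 1.* All moments exist by hypercontractivity, so (a) implies (b).

Assume (c). Two finite families $(b_k)$ of equal size with the same $\sum b_k\otimes b_k$ differ by an orthogonal matrix. So the groups of quadratic components have equal laws in the two models. The other parts have equal laws by (I1) and (I3). The series in (1) converges unconditionally in $L^2$, and (a) follows.

It remains to derive (c) from (b). Steps 1–4 treat $\mathcal H=\mathbb R$, where (b) says that $\widetilde M_Y=\widetilde M_{Y^*}$.

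*Step 1: Reduction to finitely many components.* For a class under $\sim$ of degree at least three, let $n(p)$ be its count in the first model minus its count in the second. Suppose that some $n(p)$ is nonzero, and let $d$ be the largest degree at which this happens. Cancel from both moment series that of the sum of all common components of degree at least $d$. No higher degrees remain, and each class of degree $d$ is left with $|n(p)|$ components in one of the models.

Among these remaining classes, the largest value of $|a_d|$ is attained, by square summability. Multiply both responses by a nonzero constant so that $|a_d|\le1/d$ for all of them and $a_d=1/d$ occurs. Choose representatives with $a_d>0$ if $d$ is odd, and with $a_{d-1}\ge0$ if $d$ is even. Let $b$ be the largest $a_{d-1}$ among the finitely many with $a_d=1/d$. Let $p_1,\dots,p_J$ be those with $(a_d,a_{d-1})=(1/d,b)$.

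By Stirling's formula, we can fix $B>0$ so that $\sum_rB^r(r!)^\alpha z^{(d-2)r}/\Gamma(1+\alpha r)$ has radius of convergence greater than 1. Add further remaining classes $p_{J+1},\dots,p_L$ until, in each model, the sum of the unlisted components of degree $d$ has $L^2$ norm at most $e^{-d/2}B$. With $n_j=n(p_j)\ne0$, Lemma 1 gives

$$\prod_{j\le L}\widetilde M_{p_j}^{\,n_j}\in\mathcal G_B .$$

Write $M_j^\pm=M_{p_j}^\pm$ and $F^\pm=\prod_{j\le L}(M_j^\pm)^{n_j}$. The functions $F^+$ and $F^-$ have the same $\mathcal B$ in (4), and it is holomorphic on a neighborhood of the closed unit disc. In $F^+-F^-$, the parts of the two rays inside the disc can therefore be replaced by an arc of the unit circle. On the resulting path, $|z|\ge1$ and $\mathrm{Re}\,z^2\ge|z|^2\cos(\pi/6)$. Hence

$$F^+(u)-F^-(u)=O(e^{-1/(2u^2)}),\qquad u\downarrow0. \tag{7}$$

*Step 2: Power sums.* Call a function flat if it is $O(u^r)$ for every $r$ as $u\downarrow0$. The function $\omega(u)=\exp(-A/u^2+b/u)$ is flat. Say that there is a tie if $d$ is even and $b=0$. For $j\le J$, put $\nu_j=\rho_{p_j}+\rho_{\check p_j}$ if there is a tie, and $\nu_j=\rho_{p_j}$ otherwise. For $j>J$, put $\nu_j=0$. By Lemma 2 and the choice of representatives,

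$$M_j^+-M_j^-=\omega\,(\nu_j+\text{flat}). \tag{8}$$

If there is a tie and $j\le J$, the flat term is zero.

For $j\le J$, let $R_j=\widetilde\nu_j(u)/\widetilde M_{p_j}(u^{d-2})$. This series has a nonzero constant term by Lemma 2(b). We claim that

$$\sum_{j\le J}n_jR_j^{\,l}=0,\qquad l=1,2,\dots. \tag{9}$$

By (8), $F^+/F^--1=\omega(\sum_jn_j\nu_j/M_j^-+\text{flat})$. Since $A<1/2$, (7) shows that the sum is flat. This is (9) for $l=1$.

If (9) holds for some $l$, then (F1) gives the two exact identities $\sum_jn_j(\nu_j/M_j^\pm)^l=0$. Subtract them for $u>0$, use (8), and divide by $\omega$. It follows that $\sum_jn_j(\nu_j/M_j^-)^{l+1}$ is flat, which is (9) for $l+1$.

*Step 3: Equality of (I1).* By (9) and the Vandermonde determinant over the field of formal Laurent series, the $n_j$ belonging to each distinct value of $R_j$ sum to zero. Since $n_1\ne0$, there is a $j\ne1$ with $R_j=R_1$. Put $p=p_1$ and $q=p_j$, so that $p\not\sim q$.

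Suppose first that there is no tie, or that $p$ and $q$ are both even. Then

$$\widetilde\rho_p/\widetilde\rho_q=\widetilde M_p(u^{d-2})/\widetilde M_q(u^{d-2})=1+O(u^{2d-4}),$$

because the components are centered. As $2d-4\ge d-1$, this contradicts Lemma 2(c).

Otherwise there is a tie and one of $p,q$ is not even. By (F1), $\nu_1/M_p^-=\nu_j/M_q^-$. The exact form of (8) then gives $M_p^+/M_p^-=M_q^+/M_q^-$, which contradicts Lemma 3. Therefore the invariants (I1) agree.

*Step 4: Equality of (I2) and (I3).* Cancel the moment series of the sum of all components of degree at least three. What remains has a moment generating function near zero. Write the quadratic components as $a_k(x^2-1)+b_kx$, and let $\chi$ be the moment generating function of the variable in (I3). The logarithmic derivative of what remains is

$$\frac{\chi'(s)}{\chi(s)}+\sum_k\Big\{\frac{2a_k^2s}{1-2a_ks}+\frac{b_k^2s(1-a_ks)}{(1-2a_ks)^2}\Big\}.$$

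This function is meromorphic on $\mathbb C$ and is the same for both models. The function $\chi$ is entire and has no real zeros. At $s=1/(2a)$, the residue is therefore $-\#\{k:a_k=a\}/2$, and the double-pole coefficient is $\sum_{k:a_k=a}b_k^2/(16a^3)$. So (I2) agrees. Then $\chi$ agrees, and hence so does (I3).

*Step 5: General $\mathcal H$.* Let $\mathcal C$ be the countable set of nonzero vectors that are coefficients of components in either model, or sums or differences of two coefficients. By Baire's theorem, the vectors $v$ with $\langle v,c\rangle\ne0$ for all $c\in\mathcal C$ are dense. For such $v$, the map $p\mapsto\langle v,p\rangle$ preserves degrees, separates distinct coefficients, and is injective on the components and their reflections.

The scalar result thus gives (I1) and the counts in (I2). For all these $v$, it also gives equality of the sums $\sum\langle v,b_k\rangle^2$ and of the characteristic functionals in (I3). Continuity in $v$ completes the proof. ∎

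*Proof of Corollary 1.* The vector $(\zeta_l,\zeta_m)$ follows a model (1) in $\mathbb R^2$ with components $(f_{kl},f_{km})$. By independence, its law also arises from a second model, with components $(f_{kl},0)$ and $(0,f_{km})$ on separate scores and with independent error coordinates.

By (I1), every component of degree at least three in the first model has a zero coordinate. Now let $(f_{kl},f_{km})$ be quadratic with $\deg f_{kl}=2$. In the second model, all components with the same leading coefficient have second coordinate zero. By (I2), both the quadratic and the linear coefficient of $f_{km}$ vanish. ∎

*Proof of Corollary 2.* The functions in $\mathcal C$ have countably many zeros in total. By Fubini's theorem, both models evaluated at $t$ satisfy (A2) for almost every $t$. Choose such a $t$ in the given set, avoiding the zeros, and repeat Step 5 with evaluation at $t$ in place of $\langle v,\cdot\rangle$. ∎

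*Proof of Theorem 2.* By Theorem 1 and (B1), $\Psi(\theta')=\Psi(\theta)$ implies $\theta'\in\mathcal W\theta$. We use the Łojasiewicz inequality (Bochnak, Coste, and Roy 1998, sec. 2.6). It states that if $f_1,f_2$ are continuous and semialgebraic on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\tau$ for some $\tau\in(0,1]$. Thus

$$\operatorname{dist}(\theta',\mathcal W\theta)\le C|\Psi(\theta')-\Psi(\theta)|^\tau,\qquad\theta'\in\Theta. \tag{10}$$

The Jacobian of $\Psi$ has full column rank somewhere. Otherwise the constant rank theorem would give an infinite fiber within the open set where $\sigma^2>0$ and all components have degree $d$, contrary to Theorem 1. So the rank is full outside the zero set of a nonzero minor. If it is full at $\theta$, it is full at each $w\theta$, because $\Psi\circ w=\Psi$. Then (10) holds with $\tau=1$ near these points, and elsewhere by compactness.

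The definition of $\hat\theta$ gives $|\Psi(\hat\theta)-\Psi(\theta)|=O_p(N^{-1/2})$. Under (B2), the sample mean and the first $K$ sample eigenvalues and eigenfunctions, the latter up to sign, have errors $O_p(N^{-1/2})$ (Dauxois, Pousse, and Romain 1982). The error of an estimated score is an affine function of the Gaussian curve, so it has this order in every $L^r$ norm. After a relabeling of the candidates that depends only on the unlinked data, we obtain

$$e_N:=\max_{w\in\mathcal W}\|\hat g_w-g_{w\theta}\|=O_p(N^{-\tau/2}).$$

The expected value of one term of the selection criterion is

$$\Lambda(g)=E\exp[-\{Y-g(X)\}^2]=(1+2\sigma^2)^{-1/2}E\exp\Big[-\frac{\{g_\theta(X)-g(X)\}^2}{1+2\sigma^2}\Big].$$

Hence there is a $\Delta>0$ with $\Lambda(g_{w\theta})\le\Lambda(g_\theta)-\Delta$ whenever $g_{w\theta}\ne g_\theta$. Also, $|\Lambda(g)-\Lambda(g')|\le\|g-g'\|$.

Condition on the unlinked data, and suppose that $e_N\le\Delta/4$. By Hoeffding's inequality, each candidate with $g_{w\theta}\ne g_\theta$ is selected with probability at most $\exp(-n\Delta^2/8)$. If none of them is selected, then $\|\hat g-g_\theta\|\le e_N$. A union bound gives (2) with $c=\Delta^2/8$. ∎
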